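# LEAST AREA AND THE SQUARED LINKING NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every finite system of closed rectifiable curves in $\mathbb R^3$ bounds an oriented surface whose area is at most a universal constant times the integral, over all lines, of the squared linking number of the line with the system. Surfaces are understood as integral currents, so their topology is unrestricted. The same inequality, with a constant depending only on $m$, holds for integral boundaries of codimension two in $\mathbb R^m$, and for boundaries of calibrated integral currents of any dimension. The square cannot be replaced by a smaller power. As a consequence, the boundary condition in Plateau's problem for hypersurfaces admits a quadratic penalty that is exact for a range of parameters independent of the boundary.

**Mathematics Subject Classification.** 49Q15, 53C65, 49Q05, 28A75.

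**Keywords and phrases.** Plateau's problem, linking number, Banchoff–Pohl integral, energy distance, exact penalty.

## 1. INTRODUCTION

The subject of this paper is Plateau's problem for oriented surfaces, *i.e.* the problem of finding the least area spanned by a closed space curve, and its relation to the way the curve winds around straight lines. By Crofton's formula, the integral of the absolute linking number over all lines bounds this area from below. That bound can be arbitrarily poor. The integral of the *squared* linking number was studied by Pohl [15] and by Banchoff and Pohl [4], who proved the sharp isoperimetric inequality with this integral in the role of area. It is a quadratic form in the curve, and refers to no spanning surface. We prove that it nevertheless bounds the least area from above.

The question is suggested by a continuous reformulation of the travelling salesperson problem due to Valkonen and Kärkkäinen [17]. To force free points $p_i$ onto given cities $a_i$, they use, up to an additive constant, the penalty

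$$\sum_{i,j}|p_i-a_j|-\tfrac12\sum_{i,j}|p_i-p_j|-\tfrac12\sum_{i,j}|a_i-a_j|. \tag{1.1}$$

This is the energy distance of statistics [16]. It is also, up to a factor, the Banchoff–Pohl integral of the zero-dimensional boundary $\sum_i(\delta_{p_i}-\delta_{a_i})$. Their Lemma 3.3 bounds (1.1) below by the length of a matching, on the real line and near the solutions. Thus a quadratic form of an integral boundary controls the *first* power of the mass of a filling. We establish this phenomenon globally, and for fillings of higher dimension.

The closest earlier estimates that we know of concern points. Alexander [1] and Ball [3] bound (1.1) below by the number of points times their least separation. Hertrich *et al.* [12] bound the Wasserstein distance on bounded sets by a small power of the energy distance, and Colasanto *et al.* [7] find the sharp rate of approximation of Ahlfors regular measures in this distance. Bourgain, Brezis and Mironescu [6] bound a minimal connection by the squared $H^{1/2}$ seminorm of a circle-valued map with the given singularities. That quantity depends on the map, and is not a quadratic form in the singularities. We are not aware of an earlier upper bound for the least area of a general space curve in terms of its linking integral.

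Our proof follows a minimising current through increasing scales. Some of its mass cancels. What remains stays concentrated near planes, except at a cost paid by the linking integral. Along these planes, a calibration can be smoothed with square-summable changes. At very large scales nothing is concentrated, so the whole value of the calibration must have been paid for. Cancellation causes errors as large as the mass itself, but these become small on averaging over the density that counts as concentrated. The argument borrows the monotonicity computation from the theory of varifolds [2], square sums of deviations from flatness from Jones [13] and Dorronsoro [8], and its bookkeeping from the Bellman function method [14].

The constants obtained are not explicit. Moreover, since we argue by duality, we estimate fillings with real coefficients. For hypersurfaces and for matchings these are no cheaper than integral ones. In intermediate dimensions, our bound for integral fillings depends on the ratio of the two.

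The paper proceeds as follows. Section 2 states the main theorem. Sections 3 to 5 analyse the current, and Section 6 constructs the test forms and completes the proof. In Section 7 we derive the penalised reformulation and show that the exponent is optimal, before concluding in Section 8. Two auxiliary results are proved in Appendix A.

## 2. THE LINKING INTEGRAL

Fix $1\le k<m$. The positive constants $c,C$ depend only on $m$, and $\asymp$ denotes equality up to such factors. Currents have compact support; see [9] for the standard theory. We identify $k$-vectors with $k$-covectors through the Euclidean inner product, and denote by $z\lrcorner$ the adjoint of $z\wedge$. Then

$$|z\wedge v|^2+|z\lrcorner v|^2=|z|^2|v|^2,\qquad \sum_i(e_i\lrcorner v)\cdot(e_i\lrcorner v')=k\,v\cdot v'. \tag{2.1}$$

An *integral boundary* is a current $T=\partial S$, where $S$ is an integral $k$-current. Let $\mathbf F_{\mathbb Z}(T)$ and $\mathbf F_{\mathbb R}(T)$ be the least masses of integral and real currents with boundary $T$. By the Hahn–Banach theorem,

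$$\mathbf F_{\mathbb R}(T)=\sup\{S(\alpha)\mid \alpha\text{ is a smooth closed $k$-form of comass at most }1\}. \tag{2.2}$$

We also use the classical fact that $\mathbf F_{\mathbb Z}=\mathbf F_{\mathbb R}$ when $k=1$ or $k=m-1$; see [10], Section 5, and the introduction of [18].

**Definition 2.1.** The orthogonal projection of $S$ to an oriented $k$-dimensional subspace $\Pi$ is given by an integer-valued function $\operatorname{lk}_\Pi$ on $\Pi$. It depends only on $T$, and $\operatorname{lk}_\Pi(y)$ is the linking number of $T$ with $y+\Pi^\perp$. The *linking integral* is

$$\mathbf A(T)\triangleq\int\!\!\int_\Pi \operatorname{lk}_\Pi(y)^2\,dy\,d\Pi\in[0,\infty],$$

where $d\Pi$ is the invariant probability measure.

The next formula is a standard computation, which we include for completeness.

**Lemma 2.2.** *For a constant $c_{m,k}>0$, we have $\mathbf A(T)=c_{m,k}\int|\hat T(\xi)|^2|\xi|^{k-m-2}\,d\xi$.*

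*Proof.* For $\xi\in\Pi\setminus\{0\}$, write the orientation of $\Pi$ as $(\xi/|\xi|)\wedge\tau'$, where $\tau'$ is a unit simple $(k-1)$-vector of $\xi^\perp$. Since $\hat T(\xi)=\pm i\,\xi\lrcorner\hat S(\xi)$, the Fourier transform of $\operatorname{lk}_\Pi$ has modulus $|\hat T(\xi)\cdot\tau'|/|\xi|$. Apply Plancherel's theorem on $\Pi$. The measure $d\xi\,d\Pi$ is a multiple of $|\xi|^{k-m}d\xi$ on $\mathbb R^m$ times the uniform distribution of $\tau'$. As $\hat T(\xi)$ is a $(k-1)$-vector of $\xi^\perp$, the mean of $|\hat T(\xi)\cdot\tau'|^2$ is $|\hat T(\xi)|^2/\binom{m-1}{k-1}$. □

In particular, for $k=m-1$ the linking integral is a multiple of the squared $\dot H^{-3/2}$ norm of $T$.

**Theorem 2.3.** *Let $S$ be an integral $k$-current in $\mathbb R^m$, and $T=\partial S$.*

(i) *For every integer $N\ge1$,*
$$N\,\mathbf F_{\mathbb R}(T)\le C\big(\mathbf M(S)+2^N\mathbf A(T)\big).$$

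(ii) *If $\mathbf F_{\mathbb Z}(T)\le\Lambda\mathbf F_{\mathbb R}(T)$ with $\Lambda\ge1$, then $\mathbf F_{\mathbb Z}(T)\le C^\Lambda\mathbf A(T)$. In particular, $\mathbf M(S)\le C\mathbf A(\partial S)$ whenever $S$ is calibrated.*

(iii) *If $k=m-1$ or $k=1$, then*
$$\mathbf F_{\mathbb Z}(T)\le C_0\,\mathbf A(T),$$
*where $C_0$ depends only on $m$.*

The statement on space curves is the case $k=2$, $m=3$. The proof needs several lemmas. Until it is complete, we fix $S\neq0$ and $N$, put $L\triangleq\mathbf M(S)$, and assume $\mathbf A(T)<\infty$.

## 3. CANCELLATION

Put $r_j=2^j$. The *cells* of generation $j$ are the closed balls of radius $r_j$ centred in $r_jm^{-1/2}\mathbb Z^m$. They form the family $\mathcal D_j$. A cell $Q$ has centre $x_Q$, radius $r_Q$ and concentric dilates $aQ$. We write $\hat Q=10^5Q$ and $Q^*=10^6Q$.

At scale $r$, the notation $F=\mathcal O(a)$ means $|\nabla^iF|\le C_ia r^{-i}$ for all $i\ge0$. The plain $O$ has its usual meaning. For each $j$ we fix a smooth partition of unity by non-negative functions $\phi_Q=\mathcal O(1)$ supported in the cells $Q\in\mathcal D_j$.

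Local statements are made *in units of $Q$*. This means that lengths and coefficients of $(k-1)$-forms are divided by $r_Q$, the current $S$ and the positive measures below by $r_Q^k$, and $T$ by $r_Q^{k-1}$. In these units, a function or form is *adapted* to a ball if it is supported there and its derivatives up to order $s\triangleq m+3$ are bounded by one.

The measure $\|S\|$ has density at least one almost everywhere. Hence the points with $\|S\|(B(x,r))\ge cr^k$ carry all but $o(1)$ of its mass as $r\to0$. At most $CLr^{-k}$ of the balls $Q^*$ with $r_Q=r$ contain such a point. We can therefore choose $j_0$ so that

$$\sum_{Q\in\mathcal D_{j_0}}\min\{2^N\|S\|(Q^*),\,r_{j_0}^k\}\le CL,\qquad 2^Nr_{j_0}\mathbf M(T)\le L. \tag{3.1}$$

Only cells of generations $j\ge j_0$ are used.

Following Hajłasz [11], we measure regularity by pointwise inequalities. A Borel function $h\ge|X|$ is a *majorant* of the form $X$ at scale $r$ if

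$$|X(x)-X(y)|\le\big(h(x)+h(y)\big)|x-y|/r\quad\text{for all }x,y.$$

The measure $\omega_j$ in the next lemma represents the mass that has not yet cancelled at scale $r_j$.

**Lemma 3.1.** *There are measures $\omega_j$, Borel functions $0\le\sigma_j\le C$, and unit $k$-vectors $v_Q$ such that:*

(i) $\omega_{j_0}=\|S\|$, $\ \frac34\omega_j\le\omega_{j+1}\le\omega_j$, *and* $\omega_j-\omega_{j+1}\le\sigma_j^2\omega_j$.

(ii) *If $Q\in\mathcal D_j$, $P\in\mathcal D_i$ and $|i-j|\le1$, then $|v_P-v_Q|\le\sigma_j$ on $P^*\cap Q^*$.*

(iii) *If $Q\in\mathcal D_j$, and the $k$-form $X$ is supported in $Q^*$ with majorant $h$ at scale $r_j$, then*
$$\Big|S(X)-\int X\cdot v_Q\,d\omega_j\Big|\le\int h\sigma_j\,d\omega_j.$$

(iv) $\sum_j\int\sigma_j^2\,d\omega_j\le CL$.

*Proof.* Write $S=u_{j_0}\omega_{j_0}$ with $|u_{j_0}|=1$. Suppose $\omega_j$ and $u_j$ are given, with $|u_j|\le1$. For $Q\in\mathcal D_j$, put $\chi_Q=1_{Q^*}/\sum_{P\in\mathcal D_j}1_{P^*}$. Let $m_Q=|m_Q|v_Q$ be the mean of $u_j$ with respect to $\chi_Q\omega_j$, or zero if this measure vanishes. Define

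$$a_j=\sum_Q\chi_Q\frac{3+|m_Q|}4,\qquad \omega_{j+1}=a_j\omega_j,\qquad u_{j+1}=a_j^{-1}\sum_Q\chi_Qm_Q,$$

$$D_j=\sum_Q1_{Q^*}\Big(|u_j-v_Q|+\sqrt{1-|m_Q|}\Big)\le C.$$

Then $|u_{j+1}|\le1$, $\ 1-a_j\le D_j^2$, and $|u_{j+1}-u_j|\le CD_j$. The mean of $|u_j-v_Q|^2$ with respect to $\chi_Q\omega_j$ is at most $2(1-|m_Q|)$. Hence

$$\int D_j^2\,d\omega_j\le C(\omega_j-\omega_{j+1})(\mathbb R^m).$$

Set $\sigma_j=C\sum_{i=j_0}^{j+1}(2/3)^{j-i}D_i$ with $C$ large. Claims (i) and (ii) follow at once. Claim (iv) follows by the Cauchy–Schwarz inequality and telescoping.

For (iii), observe that

$$u_i\omega_i-u_{i+1}\omega_{i+1}=\sum_{P\in\mathcal D_i}(u_i-m_P)\chi_P\omega_i.$$

Each term has mean zero. In integrating $X$ against it, we may subtract $X(y)$, where $y$ nearly minimises $h$ on $P^*$. For $i<j$, the total is therefore at most

$$C2^{i-j}\int hD_i\,d\omega_i\le C(2/3)^{j-i}\int hD_i\,d\omega_j.$$

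Sum over $i$, and use $|u_j-v_Q|\le D_j$ on $Q^*$. □

If $X=\mathcal O(a)$, then $Ca1_{\{X\ne0\}}$ is a majorant. For such $X$ supported in $Q^*$, we obtain

$$|S(X)|\le Ca\,\omega_j(\{X\ne0\}). \tag{3.2}$$

For $t>0$, properties (i)–(iii) also hold for $tS$ and $t\omega_j$, with the same $v_Q$ and $\sigma_j$. We put $v_j\triangleq\sum_{Q\in\mathcal D_j}\phi_Qv_Q$.

## 4. MONOTONICITY

The density of $\omega_j$ may vary enormously between nearby points. We therefore work with a truncation, chosen by a variational problem. Let $K$, $w$ and $\tilde K$ be the kernels of Lemma A.1.

For $Q\in\mathcal D_j$, let $E_Q(t)$ be the norm of $\sigma_j1_{Q^*}$ in the space $L^1+L^3$ of the measure $t\omega_j/r_j^k$. Lemmas A.2 and 3.1(iv) give

$$\sum_{t\in2^{\mathbb Z}}t^{-1}\sum_Qr_Q^kE_Q(t)^2\le CL. \tag{4.1}$$

**Lemma 4.1.** *Let $0<t\le2^N$. For each $j$ there are a radius $R\in[10^4r_j,2\cdot10^4r_j]$ and a measure $\nu$ satisfying*

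$$\nu=(1-\psi)_+^{s+2}\,t\omega_j,\qquad \psi=R^{-k}K(\cdot/R)*\nu,\qquad \sup_x\nu(B(x,R))\le CR^k. \tag{4.2}$$

*There are also numbers $\beta_Q(t)$ such that, in units of $Q\in\mathcal D_j$,*

$$\iint_{\hat Q\times\hat Q}w\Big(\frac{x-y}R\Big)|(x-y)\wedge v_Q|^2\,d\nu\,d\nu\le\beta_Q(t)^2,\qquad \Big|\int d\zeta\cdot v_Q\,d\nu\Big|+t|T(\zeta)|\le\beta_Q(t) \tag{4.3}$$

*for all $(k-1)$-forms $\zeta$ adapted to $\hat Q$. Summed over all generations, they satisfy*

$$\sum_Qr_Q^k\beta_Q(t)^2\le C\Big(\min\{t,1\}L+t^2\mathbf A(T)+\sum_Qr_Q^kE_Q(t)^2\Big). \tag{4.4}$$

*Proof.* Abbreviate $\omega=t\omega_j$, $v=v_j$ and $E_Q=E_Q(t)$.

*The truncation.* For $R$ in the stated interval, define

$$\mathcal N_j(R)=\max_{0\le a\le1}\Big\{\int\Big(a-\frac{s+2}{s+3}a^{\frac{s+3}{s+2}}\Big)d\omega-\frac1{2R^k}\iint K\Big(\frac{x-y}R\Big)a(x)a(y)\,d\omega\,d\omega\Big\}.$$

The functional is concave and continuous on a weakly compact convex subset of $L^2(\omega)$, so a maximiser exists. With $\nu=a\omega$, its optimality condition is $a=(1-\psi)_+^{s+2}$. We use this formula to define $a$ everywhere. Since $\psi\le1$ on the support of $\nu$, and $K\ge c$ on $B(0,1/2)$, we get (4.2).

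The function $\mathcal N_j$ is non-negative and Lipschitz. The first integrand is concave in $a$ and vanishes at zero, so keeping $\nu$ fixed shows that $\mathcal N_{j+1}\le\mathcal N_j$. By (3.1) and (4.2),

$$\mathcal N_{j_0}\le\nu(\mathbb R^m)\le C\min\{t,1\}L. \tag{4.5}$$

*The boundary of $v\nu$.* Rescale so that $R=1$. By (4.2), $\psi$ and $a$ have bounded derivatives up to order $s$. Define $\Sigma(\zeta)=\int d\zeta\cdot v\,d\nu$ and $\|\Sigma\|^2=\Sigma(K*\Sigma)$. This norm is equivalent to that of $H^{-s}$. We claim that

$$\|\Sigma\|^2\le C\Big(\|tT\|^2+\sum_{Q\in\mathcal D_j}E_Q^2\Big). \tag{4.6}$$

Put $h=(1-\psi)_+^s$ and $\sigma_Q=\inf_{\hat Q}\sigma_j$. Since $h\le1$ and $h^{3/2}\le a\le h$, Hölder's inequality and (4.2) give

$$\sigma_Q\,\nu(\hat Q)\le\sigma_Q\int_{\hat Q}h\,d\omega\le\int_{Q^*}\sigma_jh\,d\omega\le CE_Q. \tag{4.7}$$

By Lemma 3.1(ii), for $x,y\in\hat Q$,

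$$|v(x)-v_Q|\le\sigma_Q,\qquad 1-v(x)\cdot v(y)=\tfrac12\sum_{P,P'}\phi_P(x)\phi_{P'}(y)|v_P-v_{P'}|^2\le2\sigma_Q^2. \tag{4.8}$$

The form $U=K*\Sigma$ equals $-\nabla\psi\lrcorner v+U_1$, where

$$U_1(x)=\int\nabla K(x-y)\lrcorner\big(v(x)-v(y)\big)\,d\nu(y).$$

On $Q$ we have $|U_1|\le C\sigma_Q\nu(\hat Q)$. Write $\nabla a=-a_1\nabla\psi$, with $0\le a_1\le Ch$. The product rule gives

$$\|\Sigma\|^2=\int a\,dU\cdot v\,d\omega=\int d(aU)\cdot v\,d\omega+\int a_1\,U\cdot(U_1-U)\,d\omega.$$

The last integral is at most $\frac14\int a_1|U_1|^2d\omega$, and hence at most $C\sum_QE_Q^2$ by (4.7) and (4.2).

The form $\phi_Q\,d(aU)$ has the majorant $C\|U\|_{C^2(Q)}h1_{2Q}$. By Lemma 3.1(iii) and (4.7), the other integral is at most

$$t|T(aU)|+C\sum_Q\|U\|_{C^2(Q)}E_Q.$$

Now $\|aU\|_{H^s}\le C\|U\|_{H^s}\le C\|\Sigma\|$, and $\sum_Q\|U\|_{C^2(Q)}^2\le C\|U\|_{H^s}^2$ by the Sobolev embedding. This proves (4.6).

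*The derivative in $R$.* Where $\mathcal N_j$ is differentiable, its derivative can be computed with the maximiser fixed. With $z=x-y$, this gives

$$2\mathcal N_j'=\iint\big(kK(z)-w(z)|z|^2\big)\,d\nu\,d\nu.$$

On the other hand, $\nabla^2\tilde K=-KI+w\,z\otimes z$, so by (2.1),

$$\Sigma(\tilde K*\Sigma)=\iint\Big(kK(z)\,v(x)\cdot v(y)-w(z)\,(z\lrcorner v(x))\cdot(z\lrcorner v(y))\Big)d\nu\,d\nu.$$

The left side is at most $C\|\Sigma\|^2$. Since $|v|\le1$, (2.1) also gives

$$|z|^2-(z\lrcorner v(x))\cdot(z\lrcorner v(y))\ge\tfrac12|z\wedge v(x)|^2+\tfrac12|z\wedge v(y)|^2.$$

Subtracting the two identities, and using (4.6)–(4.8), we obtain

$$\iint w(z)|z\wedge v(x)|^2\,d\nu\,d\nu+\|\Sigma\|^2+\|tT\|^2\le C\Big(\|tT\|^2+\sum_{Q\in\mathcal D_j}E_Q^2\Big)-2\mathcal N_j'. \tag{4.9}$$

*Summation.* In the original units, the last term of (4.9) is $-2R^{1-k}\mathcal N_j'(R)$, and

$$\|tT\|^2=t^2R^{2-2k}\iint K\big((x-y)/R\big)\,dT(x)\cdot dT(y).$$

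The Fourier transform and Lemma 2.2 show that $\int_0^\infty\|tT\|^2R^{k-1}dR\le Ct^2\mathbf A(T)$.

For each $j$, choose a point of differentiability $R$ at which the right side of (4.9) does not exceed its mean with respect to $R^{k-1}dR$. The terms with $\mathcal N_j'$ telescope, because $\mathcal N_{j+1}\le\mathcal N_j$. By (4.5), the left sides of (4.9), multiplied by $r_j^k$ and summed, are bounded by the right side of (4.4).

Finally, let $\beta_Q(t)$ be the least number satisfying (4.3). Replacing $v_Q$ by $v$ there costs at most $CE_Q$, by (4.7) and (4.8). The balls $\hat Q$ of one generation have bounded overlap, and $\|\sum_Qc_Q\zeta_Q\|_{H^s}^2\le C\sum_Qc_Q^2$ for forms $\zeta_Q$ adapted to them. Thus $\sum_{Q\in\mathcal D_j}\beta_Q(t)^2$ is at most a constant times the left side of (4.9), plus $C\sum_{Q\in\mathcal D_j}E_Q^2$. □

## 5. FLAT APPROXIMATION

Fix $t\in\{1,2,\dots,2^{N-1}\}$. Until the last step of the proof, *we write $S,T,\omega_j$ for $tS,tT,t\omega_j$*. The number $L$ is unchanged. Put

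$$\gamma(x)\triangleq\frac{x}{1+x^2},\qquad \eta(x)\triangleq\frac{x^2}{1+x^2}.$$

For $Q\in\mathcal D_j$ we work in units of $Q$, write $\omega=\omega_j$ and $B=10^3Q$, and define

$$\beta_Q^2\triangleq\sum_{i\ge0}\beta_Q(2^{-i}t)^2+\gamma(\omega(B))\int_B\sigma_j^2\,d\omega,\qquad \mathcal B(t)\triangleq\sum_Qr_Q^k\beta_Q^2. \tag{5.1}$$

The $k$-vector $v_Q$ need not be simple. Choose orthonormal coordinates in which $|z\lrcorner v_Q|^2=\sum_l\mu_lz_l^2$, with $1\ge\mu_1\ge\dots\ge\mu_m\ge0$. By (2.1), $\sum_l\mu_l=k$, so $\mu_k\ge1/m$ and $\mu_{k+1}\le k/(k+1)$. Write $z=(z',z'')\in\mathbb R^k\times\mathbb R^{m-k}$. Then, for scalar functions $\zeta$,

$$|z\wedge v_Q|^2=\sum_l(1-\mu_l)z_l^2\ge c|z''|^2,\qquad d(\zeta\,e_l\lrcorner v_Q)\cdot v_Q=\mu_l\,\partial_l\zeta. \tag{5.2}$$

We call the planes $\{x''=\text{const}\}$ *horizontal*, and put $\delta=1/100$.

**Lemma 5.1.** *If $\beta_Q\le c$, then for each $i\ge0$ the measure $\tilde\omega=2^{-i}\omega$ satisfies at least one of the following.*

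(a) *We have $\tilde\omega(B)\le C$ and $\iint_{B\times B}|(x-y)\wedge v_Q|^2\,d\tilde\omega\,d\tilde\omega\le C\beta_Q^2$.*

(b) *There is a horizontal plane $\ell_i$ meeting $B$ such that every ball of radius $\delta$ centred on $\ell_i\cap B$ has measure at least $c$, while the points of $2B$ at distance at least $\delta$ from $\ell_i$ have measure at most $C\beta_Q^2$.*

*Proof.* Otherwise there is a sequence of counterexamples with $c=1/n$ and $C=n$, so that $\beta_Q\to0$. Centre them at the origin in the above coordinates. Let $R_n,\nu_n,\psi_n$ come from Lemma 4.1 with parameter $2^{-i}t$. By (4.2), we may assume that $R_n\to R$, that $\nu_n\to\nu$ vaguely, and that $\psi_n\to\psi$ locally uniformly. Then $\psi\le1$ on the support of $\nu$.

By (4.3) and (5.2), $\nu$ is invariant in the horizontal directions on the cylinder $\{|x'|,|x''|<3R\}$. Moreover, any two points of its support in this cylinder at distance less than $R$ have the same $x''$. So on the cylinder, $\nu$ is a sum of multiples of the area measures of horizontal planes at mutual distances at least $R$.

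The planes within distance $R$ of $2B$ have multiplicity at most one, because $\psi\le1$ on them. Lemma A.1(iii) now shows that $\psi<1$ at every point of $2B$ outside the planes.

If no plane meets $B$, then $\psi_n$ stays uniformly below one on $B$ for large $n$. Thus $\tilde\omega$ is bounded by a fixed multiple of $\nu_n$ there, and (a) follows from (4.2) and (4.3).

If a plane meets $B$, no other meets $2B$. The balls of radius $\delta/2$ centred on its part in $B$ have $\nu_n$-measure bounded below. On the part of $2B$ at distance at least $\delta$ from the plane, $\tilde\omega$ is bounded by a fixed multiple of $\nu_n$. Pairing this set with one of those balls in (4.3) gives (b).

In both cases the constants do not depend on $n$, a contradiction. □

**Definition 5.2.** The cell $Q$ is *regular* if $\beta_Q<b_0\min\{1,\omega(20Q)\}$. Here $b_0>0$ is a sufficiently small constant depending only on $m$.

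**Lemma 5.3.** *Let $Q$ be regular. There are a number $\theta>0$ and a horizontal plane $\ell$ meeting $22Q$, with a unit orienting $k$-vector $\tau$, such that $b\triangleq\beta_Q/\min\{\theta,1\}\le Cb_0$. After a translation making $\ell=\{x''=0\}$, the following hold.*

(i) $\int_B(|x''|^2+\sigma_j^2)\,d\omega\le C\theta b^2$ *and* $|v_Q-\tau|\le Cb$.

(ii) *For functions $\zeta$ and $k$-forms $X$ adapted to $300Q$,*
$$\int\zeta\,d\omega=\theta\int_\ell\zeta+O(\theta b),\qquad S(X)=\theta\int_\ell X\cdot\tau+O(\theta b).$$

(iii) $\omega(B\cap\{|x''|\ge1/4\})\le C\min\{\theta,1\}b^2$.

*Proof.* Write $\beta=\beta_Q$. Let $i\ge0$ be the least index for which (b) of Lemma 5.1 fails. Then (a) holds for $\tilde\omega=2^{-i}\omega$. Let $\ell=\{x''=0\}$ pass through the barycentre of $\tilde\omega$ on $B$. Since $\omega(B)\le C2^i$, we have $4^{-i}\omega(B)\le C\gamma(\omega(B))$. So (a), (5.1) and (5.2) give

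$$\tilde\omega(B)\int_B(|x''|^2+\sigma_j^2)\,d\tilde\omega\le C\beta^2,\qquad\text{whence}\qquad\int_B(|x''|+\sigma_j)\,d\tilde\omega\le C\beta. \tag{5.3}$$

Suppose $i\ge1$. Then (b) holds with the indices $0$ and $i-1$. Since $\omega(20Q)>C\beta^2$, the plane $\ell_0$ passes within $\delta$ of $20Q$. The balls along $\ell_{i-1}$ also have measure greater than $C\beta^2$, so $\ell_{i-1}$ lies within $2\delta$ of $\ell_0$. Hence $\tilde\omega(21Q)\ge c$. By (5.3), $\ell$ lies within $2\delta$ of $\ell_{i-1}$, and so within $4\delta$ of $\ell_0$.

Whether $i=0$ or $i\ge1$, we thus have $\beta<Cb_0\,\tilde\omega(21Q)$. By (5.3), $\ell$ meets $22Q$.

By Lemma 3.1(iii), the bound on $T$ in (4.3), and (5.2)–(5.3),

$$\Big|\int\partial_l\zeta\,d\tilde\omega\Big|\le C\beta\qquad\text{for $l\le k$ and $\zeta$ adapted to $B$}. \tag{5.4}$$

Take $x_Q'=0$. Let $\chi(x'')$ be a cut-off equal to one for $|x''|\le350$ and zero for $|x''|\ge400$. Let $\zeta_0(x')$ be a fixed smooth probability density in the unit ball.

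For $\zeta$ adapted to $300Q$, replacing $\zeta$ by $\chi(x'')\zeta(x',0)$ changes its $\tilde\omega$-integral by $O(\beta)$, by (5.3). The function $\zeta(\cdot,0)-\zeta_0\int_\ell\zeta$ is the divergence of a field supported in $\{|x'|\le301\}$ and bounded in $C^s$. To see this, compare both terms with $\zeta(\cdot,0)*\zeta_0$, using

$$g(x)-g(x-y)=\operatorname{div}\Big(y\int_0^1g(x-uy)\,du\Big).$$

Thus (5.4) yields

$$\int\zeta\,d\tilde\omega=\tilde\theta\int_\ell\zeta+O(\beta),\qquad \tilde\theta\triangleq\int\chi\zeta_0\,d\tilde\omega. \tag{5.5}$$

For small $b_0$, it follows that $c\,\tilde\omega(21Q)\le\tilde\theta\le C\tilde\omega(B)\le C$. Put $\theta=2^i\tilde\theta$. Then $\tilde\theta\asymp\min\{\theta,1\}$ and $b\le Cb_0$. The first claims in (i) and (ii) follow from (5.3) and (5.5).

By (5.5), $\iint_{B\times B}(x_l-y_l)^2\,d\tilde\omega\,d\tilde\omega\ge c\tilde\theta^2$ for $l\le k$. So (a) and (5.2) give

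$$\sum_{l>k}\mu_l=\sum_{l\le k}(1-\mu_l)\le Cb^2.$$

The left side is at least the sum of the squares of all coordinates of $v_Q$ other than the one along $e_1\wedge\dots\wedge e_k$. This proves (i), for one of the two orientations. The second claim in (ii) now follows from Lemma 3.1(iii) and (5.3).

Finally, (iii) follows from (i) when $i=0$, and from (b) for $\ell_0$ when $i\ge1$. □

We take $b_0$ small enough that (ii) has the following consequence: *a subset of $290Q$ containing a ball of radius $1/10$ centred on $\ell$ has $\omega$-measure comparable to $\theta$.*

## 6. THE TEST FORMS

Fix a smooth closed $k$-form $\alpha$ of comass at most one. We smooth it along the planes just found, and then weight it by the density of $\omega_j$.

### 6.1. Smoothing

For $P\in\mathcal D_j$, take a simple unit $k$-vector nearest to $v_P$. Let $\pi_P$ be the orthogonal projection to the plane with this direction through the barycentre of $\omega_j$ on $120P$. If that ball has measure zero, use $x_P$ instead. Put

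$$\Phi_j=\sum_{P\in\mathcal D_j}\phi_P\pi_P,\qquad\text{so that}\qquad \Phi_j-\mathrm{id}=\mathcal O(r_j).$$

For smooth maps $\Phi,\Phi'$ with differentials bounded by $C$, the homotopy formula gives

$$\Phi'^*\alpha-\Phi^*\alpha=dI(\Phi,\Phi'),\qquad |I(\Phi,\Phi')|\le C|\Phi-\Phi'|\ \text{ pointwise}. \tag{6.1}$$

Let $p$ be a smooth radial probability density, positive exactly on the open unit ball, and let $p_j$ be its dilate to radius $r_j$. The density $\rho_j=p_{j-1}*p_{j-2}*\cdots$ is smooth and supported in $B(0,r_j)$, and $\rho_{j+1}=p_j*\rho_j$. Let $W_j$ be the integrable radial vector field supported in $B(0,r_j)$ with $\operatorname{div}W_j=p_j-\delta_0$. It has integral zero. Define

$$\alpha_j=\rho_j*\Phi_j^*\alpha,\qquad q_j=\alpha_j\cdot v_j,\qquad V_j=p_j*q_j^2-(p_j*q_j)^2\ge0,$$

$$f_j(x)=\int W_j(x-y)\lrcorner\alpha_j(y)\,dy+\big(\rho_{j+1}*I(\Phi_j,\Phi_{j+1})\big)(x),$$

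$$Y_j(x)=2q_j(x)f_j(x)+\Big(\int W_j(x-y)\big(q_j(y)-q_j(x)\big)^2dy\Big)\lrcorner v_j(x).$$

Then $\alpha_j,q_j,V_j=\mathcal O(1)$ and $f_j,Y_j=\mathcal O(r_j)$. Since $\alpha_j$ is closed, Cartan's formula and (6.1) give

$$df_j=\alpha_{j+1}-\alpha_j. \tag{6.2}$$

### 6.2. Weights

Let $g$ be the multiple of $p$ with integral one over $\mathbb R^k\times\{0\}$. Put

$$\Gamma(z)=-z\int_1^2u^{-k-1}g(z/u)\,du,\qquad \Theta_j=r_j^{-k}g(\cdot/r_j)*\omega_j,\qquad G_j=\big(r_j^{1-k}\Gamma(\cdot/r_j)*\omega_j\big)\lrcorner v_j.$$

Write $\operatorname{div}'$ for the divergence in the first $k$ variables. Differentiating $u^{-k}g(z/u)$ in $u$ shows that

$$\operatorname{div}'\Gamma(z)=2^{-k}g(z/2)-g(z)+O(|z''|^2). \tag{6.3}$$

For $P\in\mathcal D_j$, put $\lambda_P=\omega_j(4P)/r_j^k$ and $\Theta_P=\lambda_P\,\iota(\Theta_j/\lambda_P)$, with $\Theta_P=0$ if $\lambda_P=0$. Here $\iota$ is a smooth positive function on $[0,\infty)$ with $\iota(x)=x$ for $x\ge c_1$. The small constant $c_1$ is fixed below.

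With $F(\Theta,q)=\eta(\Theta)q-\gamma(\Theta)q^2$, define

$$X_j=\sum_{P\in\mathcal D_j}\phi_P\big(\eta(\Theta_P)\alpha_j-\gamma(\Theta_P)q_j^2v_j\big),$$

$$Z_j=\sum_{P\in\mathcal D_j}\phi_P\big(\eta(\Theta_P)f_j-\gamma(\Theta_P)Y_j+\partial_\Theta F(\Theta_P,q_j)G_j\big),$$

$$\Omega_j=X_{j+1}-X_j-dZ_j.$$

The form $X_j$ is close to $\alpha_j$ where the density is large, and close to zero where it is small. The form $dZ_j$ removes the first-order part of $X_{j+1}-X_j$. The term with $q_j^2$ produces a gain, measured in units of $Q\in\mathcal D_j$ by

$$\mathcal V_Q\triangleq\gamma(\lambda_Q)\int\phi_QV_j\,d\omega_j.$$

### 6.3. The local estimate

**Lemma 6.1.** *There are numbers $0\le\kappa_Q\le C\min\{1,\omega_j(Q^*)\}$ such that, in units of $Q\in\mathcal D_j$:*

(i) $Z_j=\mathcal O(\beta_Q+\kappa_Q)$ *on $Q$.*

(ii) $S(\phi_Q\Omega_j)\ge c\,\mathcal V_Q-C\beta_Q(\beta_Q+\kappa_Q)$.

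(iii) *If $j>j_0$, then $\kappa_Q^2\le C\beta_Q^2+C\sum\mathcal V_P$, the sum being over $P\in\mathcal D_{j-1}$ contained in $30Q$.*

*Proof. Cells that are not regular.* On a cell $P$ we have $\Theta_P\asymp\lambda_P$ and $\Theta_P=\mathcal O(\lambda_P)$. If $P\in\mathcal D_j$, then also $G_j=\mathcal O(\lambda_P)$ there. For $i\ge1$,

$$|x^i\gamma^{(i)}|\le C_i\gamma,\qquad |x^i\eta^{(i)}|\le C_i\min\{\eta,1-\eta\}\le C_i\gamma.$$

Put $\eta_j=\sum_{P\in\mathcal D_j}\phi_P\eta(\Theta_P)$. By (6.2),

$$\Omega_j=(\eta_{j+1}-\eta_j)\alpha_{j+1}-d\eta_j\wedge f_j+\sum_{P\in\mathcal D_j\cup\mathcal D_{j+1}}\Omega_P, \tag{6.4}$$

where $\Omega_P=\mathcal O(\gamma(\lambda_P))$ is supported in $P$. Those $P$ that meet $Q$ satisfy $4P\subset20Q$. With $\lambda=\min\{1,\omega(20Q)\}$, it follows that

$$Z_j,\Omega_j=\mathcal O(\lambda)\ \text{ on }Q,\qquad \mathcal V_Q+|S(\phi_Q\Omega_j)|\le C\lambda^2. \tag{6.5}$$

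For $\lambda<1$, the bound on $S(\phi_Q\Omega_j)$ is (3.2). For $\lambda=1$, replace $\eta$ by $\eta-1$, which leaves the first two terms of (6.4) unchanged. Then apply (3.2) to each $P$ separately, using that $x(1-\eta(x))$ and $x\gamma(x)$ are bounded.

If $Q$ is not regular, then $\lambda\le\beta_Q/b_0$, and the lemma holds with $\kappa_Q=0$.

*The flat model.* From now on let $Q$ be regular, with $\ell,\tau,\theta,b$ as in Lemma 5.3. Let $\pi$ be the orthogonal projection to $\ell$.

Suppose $|i-j|\le1$, and $P\in\mathcal D_i$ meets $30Q$. Lemmas 3.1(ii) and 5.3(i) give $|v_P-\tau|\le Cb$. The ball $120P$ has $\omega_i$-measure comparable to $\theta$, so its barycentre is within $Cb$ of $\ell$. Therefore, on $30Q$,

$$\Phi_i=\pi+\mathcal O(b),\qquad v_i=\tau+\mathcal O(b),\qquad v_i\cdot\tau=1-\tfrac12\sum_P\phi_P|v_P-\tau|^2=1+\mathcal O(b^2). \tag{6.6}$$

Write $\pi^*\alpha=\bar q\,\tau$ and $\bar q_i=\rho_i*\bar q$. These functions depend only on $x'$, and are bounded by one. By (6.1) and (6.6), on $28Q$,

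$$\alpha_i=\bar q_i\tau+\mathcal O(b),\qquad q_i=\bar q_i+\mathcal O(b),\qquad \alpha_i\cdot\tau=q_i+\mathcal O(b^2). \tag{6.7}$$

Let $D\subset\ell$ be the disc of radius 3 centred at $\pi(x_Q)$. Let $q_*$ and $\kappa^2$ be the mean and variance of $\bar q_{j-1}$ on $D$. Put

$$\kappa_Q=\min\{\theta,1\}\kappa,\qquad \varepsilon=b(b+\kappa).$$

Then $\theta\gamma(\theta)\varepsilon\asymp\beta_Q(\beta_Q+\kappa_Q)$.

Since $\bar q_j=p_{j-1}*\bar q_{j-1}$, we have $\bar q_j=q_*+\mathcal O(\kappa)$ on $2Q$, and hence $\bar q_{j+1}=q_*+\mathcal O(\kappa)$ on $Q$. Put $\bar f=(W_j*\bar q_j)\lrcorner\tau$. Then on $Q$,

$$\bar f=\mathcal O(\kappa),\qquad f_j=\bar f+\mathcal O(b),\qquad Y_j=\mathcal O(b+\kappa),\qquad V_j=\mathcal O((b+\kappa)^2). \tag{6.8}$$

If we substitute $\bar q_j,\bar f,\tau$ in the definition of $Y_j$ and expand the square, we get $(W_j*\bar q_j^2)\lrcorner\tau$. Consequently

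$$Y_j=(W_j*\bar q_j^2)\lrcorner\tau+2q_*(f_j-\bar f)+\mathcal O(\varepsilon).$$

For any vector field $W$ we have $d(W\lrcorner\tau)\cdot\tau=\operatorname{div}'W$. Using (6.2) and (6.7), we find

$$dY_j\cdot\tau=p_j*\bar q_j^2-\bar q_j^2+2q_*\big((q_{j+1}-\bar q_{j+1})-(q_j-\bar q_j)\big)+O(\varepsilon).$$

Now $q_i^2=\bar q_i^2+2q_*(q_i-\bar q_i)+O(\varepsilon)$ for $i=j,j+1$, and $V_j=p_j*\bar q_j^2-\bar q_{j+1}^2+O(\varepsilon)$. Hence

$$dY_j\cdot\tau=q_{j+1}^2-q_j^2+V_j+O(\varepsilon)\quad\text{on }Q. \tag{6.9}$$

Next put $J(x'')=\int g(y',x'')\,dy'$. Lemmas 5.3 and 3.1(i) give, on $Q$,

$$\Theta_j=\theta J(x'')+\mathcal O(\theta b),\qquad \Theta_{j+1}=\theta J(x''/2)+\mathcal O(\theta b). \tag{6.10}$$

Likewise, $\Gamma*\omega$ is within $\mathcal O(\theta b)$ of a field of size $\mathcal O(\theta)$ that is normal to $\ell$ and vanishes on $\ell$. Hence $G_j=\mathcal O(\theta b)$ on $Q$. Along $\ell$, the form $G_j$ and its tangential derivatives agree with those of $(\Gamma*\omega)\lrcorner\tau$ up to $O(\theta b^2)$. By (6.3) and Lemmas 3.1(i) and 5.3(i),

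$$dG_j\cdot\tau=\Theta_{j+1}-\Theta_j+O(\theta b^2)\quad\text{on }\ell\cap Q. \tag{6.11}$$

*Claim* (i). Let $P\in\mathcal D_j$ meet $Q$, so that $\lambda_P\le C\theta$. By (6.8), its first two terms in $Z_j$ are $\mathcal O(\min\{\theta,1\}(b+\kappa))$.

If $3P$ meets $\{|x''|<1/4\}$, then $\lambda_P\asymp\theta$, and the third term is $\mathcal O(\gamma(\theta)b)$. Otherwise, Lemma 5.3(iii) gives $G_j=\mathcal O(\min\{\theta,1\}b^2)$ on $P$, while $\partial_\Theta F(\Theta_P,q_j)=\mathcal O(1)$. This proves (i).

*Claim* (ii). Let $\chi(x'')$ be a cut-off equal to one for $|x''|\le1/4$ and zero for $|x''|\ge1/2$. By (3.2), (6.5) and Lemma 5.3(iii),

$$|S((1-\chi)\phi_Q\Omega_j)|\le C\beta_Q^2.$$

On $Q\cap\{|x''|\le1/2\}$, (6.10) gives $\Theta_j\asymp\Theta_{j+1}\asymp\theta$. We choose $c_1$ so small that there $\Theta_P=\Theta_i$ on every $P\in\mathcal D_i$, for $i=j,j+1$. On this set, (6.4) reads

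$$\begin{aligned}\Omega_j={}&\big(\eta(\Theta_{j+1})-\eta(\Theta_j)\big)\alpha_{j+1}-\gamma(\Theta_{j+1})q_{j+1}^2v_{j+1}+\gamma(\Theta_j)q_j^2v_j\\&-d\eta(\Theta_j)\wedge f_j+d\big(\gamma(\Theta_j)Y_j\big)-d\big(\partial_\Theta F(\Theta_j,q_j)G_j\big).\end{aligned} \tag{6.12}$$

Thus $\Omega_j=\Omega^0+\mathcal O(\gamma(\theta)(b+\kappa))$ there, with

$$\Omega^0=\big(F(\theta J(x''/2),q_*)-F(\theta J(x''),q_*)\big)\tau.$$

The form $\Omega^0$ is $\mathcal O(\gamma(\theta))$, is even in $x''$, and vanishes on $\ell$. So $\chi\phi_Q\Omega^0$ is bounded by $C\gamma(\theta)|x''|^2$, and has the majorant $C\gamma(\theta)|x''|1_{2Q}$. Lemmas 3.1(iii) and 5.3(i) give

$$|S(\chi\phi_Q\Omega^0)|\le C\theta\gamma(\theta)b^2.$$

Applying Lemma 5.3(ii) to $\chi\phi_Q(\Omega_j-\Omega^0)$, we conclude that

$$S(\phi_Q\Omega_j)=\theta\int_\ell\phi_Q\,\Omega_j\cdot\tau+O(\theta\gamma(\theta)\varepsilon). \tag{6.13}$$

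Only tangential derivatives enter $\Omega_j\cdot\tau$. Those of $\Theta_j$ are $O(\theta b)$, and those of $q_j$ are $O(b+\kappa)$. Hence, up to $O(\gamma(\theta)\varepsilon)$, (6.12) shows that $\Omega_j\cdot\tau$ on $\ell\cap Q$ equals

$$\Big[F(\Theta_{j+1},q_{j+1})-F(\Theta_j,q_{j+1})-\partial_\Theta F(\Theta_j,q_j)\,dG_j\cdot\tau\Big]+\gamma(\Theta_j)\Big[dY_j\cdot\tau-q_{j+1}^2+q_j^2\Big].$$

On $\ell\cap Q$, both $\Theta_j$ and $\Theta_{j+1}$ are $\theta+O(\theta b)$. By (6.11) and Taylor's formula, the first bracket is $O(\gamma(\theta)\varepsilon)$. By (6.9), the second is $V_j+O(\varepsilon)$. Insert this in (6.13), and apply Lemma 5.3(ii) to $\phi_QV_j$. This gives

$$S(\phi_Q\Omega_j)=\gamma(\theta)\int\phi_QV_j\,d\omega+O(\theta\gamma(\theta)\varepsilon).$$

If $Q$ meets $\{|x''|<1/4\}$, then $\lambda_Q\asymp\theta$, and the main term is comparable to $\mathcal V_Q$. Otherwise it is non-negative, and $\mathcal V_Q\le C\beta_Q^2$ by Lemma 5.3(iii). This proves (ii).

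*Claim* (iii). Cover $D$ by boundedly many balls $B_l$ of radius $1/10$ centred in $D$. For $x\in B_l$, we have $p_{j-1}(x-\cdot)\ge c$ on $3B_l$. By (6.7), the variance of $\bar q_{j-1}$ on $3B_l$ is therefore at most $C(V_{j-1}(x)+b^2)$.

Average this over $B_l$ with respect to $\omega_{j-1}$, noting that $\omega_{j-1}(B_l)\asymp\theta$. Comparing the means on the overlapping balls $3B_l$, we obtain

$$\theta\kappa^2\le C\sum_l\int_{B_l}V_{j-1}\,d\omega_{j-1}+C\theta b^2.$$

Every $P\in\mathcal D_{j-1}$ meeting some $B_l$ lies in $30Q$ and has $\lambda_P\asymp\theta$. Multiplication by $\gamma(\theta)$ gives (iii). □

*Proof of Theorem 2.3.* By the definition of $\Omega_j$,

$$S(X_{j+1})-S(X_j)=\sum_{Q\in\mathcal D_j}\big(T(\phi_QZ_j)+S(\phi_Q\Omega_j)\big).$$

By (4.3) and Lemma 6.1(i)–(ii), for $j_1\ge j_0$,

$$S(X_{j_0})\le S(X_{j_1+1})+\sum r_Q^k\big(C\beta_Q(\beta_Q+\kappa_Q)-c\,\mathcal V_Q\big),$$

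where the sum is over the generations $j_0,\dots,j_1$. Over the same range, Lemma 6.1(iii), with (3.1) for the first generation, gives

$$\sum r_Q^k\kappa_Q^2\le C\Big(L+\mathcal B(t)+\sum r_Q^k\mathcal V_Q\Big).$$

The terms with $\kappa_Q$ can thus be absorbed by Young's inequality. As $j\to\infty$, the densities $\lambda_P$ tend uniformly to zero, and so $S(X_j)\to0$. Hence

$$S(X_{j_0})\le C(L+\mathcal B(t)).$$

Applying (3.2) to each cell separately, and then (3.1), we get

$$|S(\alpha_{j_0}-X_{j_0})|\le C\sum_{P\in\mathcal D_{j_0}}r_P^k\min\{\lambda_P,1\}\le CL.$$

The form $\alpha_{j_0}$ is an average of pull-backs of $\alpha$ by maps within $Cr_{j_0}$ of the identity. So (6.1) and (3.1) give $|S(\alpha-\alpha_{j_0})|\le CL$.

We now return to the original current $S$. We have shown that

$$t\,S(\alpha)\le C\big(L+\mathcal B(t)\big),\qquad t=1,2,\dots,2^{N-1}. \tag{6.14}$$

Divide by $t=2^n$ and sum over $n$. By (4.4) and (4.1), the first term of (5.1) contributes at most

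$$C\sum_{n<N}\big(2^{-n}(n+2)L+2^n\mathbf A(T)\big)+CL\le C\big(L+2^N\mathbf A(T)\big).$$

Since $\sum_n\gamma(2^nx)\le C$ for all $x\ge0$, the second term contributes at most $CL$, by Lemma 3.1(iv). Thus $N\,S(\alpha)\le C(L+2^N\mathbf A(T))$, and (2.2) gives (i).

For (ii), apply (i) to a mass-minimising integral filling, with $N=\lceil2C\Lambda\rceil$. This yields $\mathbf F_{\mathbb Z}(T)\le2^N\mathbf A(T)$. A calibrated current has $\mathbf M(S)=\mathbf F_{\mathbb R}(T)$, so in that case $\Lambda=1$. Claim (iii) is also the case $\Lambda=1$. □

## 7. REFORMULATION AND SENSITIVITY

Let $k=m-1$, and let $T_0$ be an integral boundary. In analogy with [17], problem (3.1), we replace the constraint $\partial S=T_0$ in Plateau's problem by a penalty:

$$\min_S\ \mathbf A(\partial S-T_0)+\lambda\,\mathbf M(S),\qquad S\text{ an integral $k$-current}. \tag{7.1}$$

The penalty is a squared Hilbert norm, and such penalties are usually not exact. Here integrality makes it so.

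**Corollary 7.1.** *For $0<\lambda<1/C_0$, the solutions of (7.1) are exactly the mass-minimising integral currents with boundary $T_0$. If $S$ is within $\epsilon$ of the minimum in (7.1), then it can be given the boundary $T_0$ by adding an integral current of mass at most $C_0\epsilon/(1-\lambda C_0)$.*

*Proof.* By Theorem 2.3(iii), $T_0-\partial S$ has an integral filling of mass at most $C_0\mathbf A(\partial S-T_0)$. The objective is therefore at least

$$\lambda\mathbf F_{\mathbb Z}(T_0)+(1-\lambda C_0)\,\mathbf A(\partial S-T_0).$$

The value $\lambda\mathbf F_{\mathbb Z}(T_0)$ is attained by the solutions of Plateau's problem. Both claims follow. □

**Corollary 7.2.** *For integral boundaries $T,T'$ of codimension two in $\mathbb R^m$,*

$$|\mathbf F_{\mathbb Z}(T)-\mathbf F_{\mathbb Z}(T')|\le\mathbf F_{\mathbb Z}(T-T')\le C\,\|T-T'\|_{\dot H^{-3/2}}^2.$$

*Proof.* Apply Theorem 2.3(iii) and Lemma 2.2 to $T-T'$. □

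**Remark 7.3.** For $k=1$ and $T=\sum_i(\delta_{p_i}-\delta_{a_i})$, the linking integral is a multiple of (1.1), and $\mathbf F_{\mathbb Z}(T)$ is the length of an optimal matching. The lowest-dimensional case of Theorem 2.3 is thus a global form of [17], Lemma 3.3, with a constant depending on $m$.

Projections do not increase mass, so $\iint|\operatorname{lk}_\Pi|\,dy\,d\Pi\le\mathbf F_{\mathbb R}(T)$. For $k=m-1$, the least area is therefore enclosed between the first moment of the linking number and a multiple of the second. No smaller moment gives an upper bound.

**Proposition 7.4.** *For all $1\le k<m$, there are integral $(k-1)$-dimensional boundaries $T_n$ in the unit ball with $\mathbf F_{\mathbb R}(T_n)\to\infty$ and $\mathbf A(T_n)\le C\,\mathbf F_{\mathbb R}(T_n)$. For every $0<a<2$, their linking numbers satisfy*

$$\iint|\operatorname{lk}_\Pi|^a\,dy\,d\Pi=o\big(\mathbf F_{\mathbb R}(T_n)\big).$$

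*Proof.* Take $n$ disjoint balls of radius $2r$ in the unit ball, with $r=cn^{-1/m}$. In each, place a concentric flat $k$-disc $D_i$ of radius $r$. Let $T_n=\sum_i\pm\partial D_i$.

Test forms supported in the separate balls show that $\mathbf F_{\mathbb R}(T_n)\ge cnr^k$ for every choice of signs, and $nr^k\to\infty$. For independent uniform signs, the mean of $\mathbf A(T_n)$ is $\sum_i\mathbf A(\partial D_i)\le Cnr^k$. Fix signs for which $\mathbf A(T_n)$ is at most this mean. Each $\operatorname{lk}_\Pi$ is supported in the unit ball, so Hölder's inequality bounds its $a$-th moment by $C(nr^k)^{a/2}$. □

## 8. CONCLUSIONS

The Banchoff–Pohl integral bounds the least area of every integral boundary of codimension two, and the mass of every calibrated integral current. The penalty of [17] is thereby the first member of a family of exact quadratic penalties, which includes one for Plateau's problem.

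Two questions are left open. For $2\le k\le m-2$, we have not proved $\mathbf F_{\mathbb Z}\le C\mathbf A$ without a hypothesis on $\mathbf F_{\mathbb Z}/\mathbf F_{\mathbb R}$. Young [18] bounds $\mathbf F_{\mathbb Z}(T)$ by a multiple of $\mathbf F_{\mathbb Z}(nT)$ for each fixed $n$, but this does not suffice for Theorem 2.3(ii). Our method also says nothing useful about the best constant, even for curves in $\mathbb R^3$.

## APPENDIX A: LEMMAS ON KERNELS AND NORMS

**Lemma A.1.** *There is a radial function $K\in C^{s+2}(\mathbb R^m)$, supported in the unit ball and with integral one over $\mathbb R^k\times\{0\}$, such that:*

(i) *$\nabla K(z)=-w(z)z$, where $w$ is continuous, and positive on the open unit ball.*

(ii) *$\hat K(\xi)\asymp(1+|\xi|)^{-2s}$. The compactly supported radial function $\tilde K$ with $\nabla\tilde K=-Kz$ has Fourier transform of modulus at most $C\hat K$.*

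(iii) *If $\ell_1,\ell_2,\dots$ are parallel $k$-planes at mutual distances at least one, then $\sum_i\int_{\ell_i}K(x-y)\,dy<1$ for every $x$ outside these planes.*

*Proof.* Take a smooth, radial, radially non-increasing function that is positive exactly for $|z|<1/2$. Let $g_0$ be its convolution with itself, and put

$$K_0(z)=\int_0^1u^{m+5}g_0(z/u)\,du.$$

Then $K_0\in C^{s+2}$. It satisfies (i), because $g_0$ is radially non-increasing, is positive on the open unit ball, and has $\Delta g_0(0)<0$.

The Schwartz function $\hat g_0$ is non-negative, and positive at zero. Hence

$$\hat K_0(\xi)=\int_0^1u^{2s-1}\hat g_0(u\xi)\,du\asymp(1+|\xi|)^{-2s}.$$

The function $\tilde K_0$ is a similar superposition of dilates of a smooth compactly supported function, with weight $u^{m+7}$. This gives (ii) for $K_0$.

Let $K$ be the normalised multiple of $K_0(4z)+\epsilon K_0(z)$, where $0<\epsilon\le1$. It still satisfies (i) and (ii). Let $J_K(u)$ be its integral over a $k$-plane at distance $u$ from the origin. With constants independent of $\epsilon$,

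$$J_K(u)\le1-c\min\{u,1\}^2\quad\text{for all }u,\qquad J_K(u)\le C\epsilon(1-u)_+^2\quad\text{for }u\ge1/2.$$

In (iii), let $u>0$ be the distance from $x$ to the nearest plane. The others are at distance at least $\max\{u,1-u\}$, and at most $3^m$ of them contribute. The sum is therefore at most $1-(c-C\epsilon)\min\{u,1\}^2$. Choose $\epsilon$ small. □

**Lemma A.2.** *For every finite measure $\omega$ and every $\sigma\in L^2(\omega)$,*

$$\sum_{t\in2^{\mathbb Z}}t^{-1}\|\sigma\|^2_{(L^1+L^3)(t\omega)}\le C\int\sigma^2\,d\omega.$$

*Proof.* Let $\mathcal K(u)$ be the infimum of $\|\sigma'\|_{L^1(\omega)}+u\|\sigma''\|_{L^3(\omega)}$ over $\sigma=\sigma'+\sigma''$. The norm on the left equals $t\,\mathcal K(t^{-2/3})$. The sum is therefore comparable to

$$\int_0^\infty\big(u^{-3/4}\mathcal K(u)\big)^2\,\frac{du}u.$$

This is the squared norm of $\sigma$ in the interpolation space $(L^1,L^3)_{3/4,2}$, which is $L^2$ with an equivalent norm; see [5], Theorem 5.2.1. □
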